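# The Worst-Case Regret of Optimistic Parameter Search for the Multinomial Logit Contextual Bandit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the contextual MNL-Bandit problem with $d$ attributes, horizon $T$, assortments of at most $K$ items and curvature constant $\kappa$. The CB-MNL algorithm of Agrawal, Tulabandhula and Avadhanula was claimed to have regret $\tilde O(d\sqrt T+\kappa d^2)$. We show that this bound is false, already for $d=K=2$ and i.i.d. contexts, and we determine the true rate. For polylogarithmic $d$ and the worst $K$, the worst-case regret of CB-MNL is $\tilde\Theta(\min\{T,\kappa\sqrt T\})$. The lower bound extends to every confidence set that inverts a convex test of the sufficient statistic and is calibrated as if purchases of different items were independent. We then prove that the likelihood-based variant of CB-MNL does attain the claimed rate. Its additive term $\kappa d^2$ is optimal up to logarithms among all algorithms that optimize jointly over assortments and a valid confidence set. Optimizing over the same set separately for each item makes this term $K$ times smaller.

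## 1. Introduction

In dynamic assortment optimization, a retailer shows each arriving consumer a few products and learns about preferences from what is bought. Under the contextual multinomial logit (MNL) model, preferences are described by one unknown vector $\theta_*$. A standard strategy keeps a confidence set for $\theta_*$ and offers the assortment that earns the most under the most favorable vector in the set.

The CB-MNL algorithm of Agrawal et al. (2023) follows this strategy and makes two distinctive choices. Its confidence set uses the variance of each item's purchase indicator and leaves out the covariances. It also searches for one optimistic parameter for the whole assortment, whereas later algorithms use one for each item. We determine what each choice costs.

For intuition, consider a shop with two kinds of visitors. Regulars almost always buy something, while browsers often leave. Whether a regular buys *a given* product is uncertain, but whether he buys *some* product is not. A test that adds up per-product variances therefore expects large fluctuations in total sales that never occur. It then dismisses real evidence from the browsers as noise. In this way the regulars can slow learning by a polynomial factor, even when every full assortment serves them optimally.

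We next review the literature and the role of $\kappa$. We then state our contributions and compare them with the closest works.

### 1.1 Related literature

Early regret bounds for generalized linear and MNL bandits multiply $\sqrt T$ by a curvature constant (Filippi et al., 2010; Oh and Iyengar, 2021). For logistic bandits, Faury et al. (2020) moved this constant to an additive term. Abeille et al. (2021) obtained the optimal leading term and introduced a convex likelihood set.

For assortments, see Chen et al. (2020) for stochastic contexts, and Perivier and Goyal (2022) and Lee and Oh (2024, 2025) for additive bounds under adversarial contexts. Zhang et al. (2026) obtain a leading term $\tilde O(\sqrt{dT\log N})$ for $N$ items. None of these works analyzes CB-MNL.

Optimism is known to be asymptotically suboptimal on some linear bandit instances (Lattimore and Szepesvári, 2017). Our lower bounds concern worst-case rates at a finite horizon.

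### 1.2 On the parameter $\kappa$

Let $\mu_i$ be the probability that item $i$ is bought, and $\mu_0$ the probability of no purchase. Agrawal et al. (2023) take $\kappa$ to be a bound on $1/(\mu_i(1-\mu_i))$, and so do we. The later works use a bound $\kappa_0$ on $1/(\mu_i\mu_0)$, which can be larger by a factor of order $K^2$.

Suppose that $K\ge2$ copies of one item are offered, each $h\ge1$ times as attractive as leaving. The per-item variances $\mu_i(1-\mu_i)$ sum to at least $1/3$. The variance of the number of sales, which is also the Fisher information about the common utility, is at most $1/(Kh)$. Since $h$ may be of order $\kappa$, the two quantities can differ by a factor of order $K\kappa$. For $K=1$ they are equal, so logistic bandits do not show this effect.

### 1.3 Contributions

1. We disprove Theorem 1 of Agrawal et al. (2023) with a two-dimensional i.i.d. instance (Theorem 1).
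2. We prove lower and upper bounds for CB-MNL that match in $T$, $K$ and $\kappa$, and also in $d$ when $T$ is large (Theorems 2 and 3, Corollary 4). The lower bounds hold for a whole class of confidence sets that ignore the correlation between purchases (Lemma 6).
3. Agrawal et al. (2023) ask whether a finer analysis could improve their dependence on $\kappa$, and they ask for a lower bound. We answer both questions for joint optimistic search. The additive term $\kappa d^2$ is attainable (Theorem 3), and no valid confidence set improves it by more than logarithmic factors (Theorem 5).

### 1.4 Comparison with notable prior works

**Comparison with Lee and Oh (2024).** They report errors in the proof of Agrawal et al. (2023) and leave that result out of their comparisons. To our knowledge, the truth of the statement itself had not been decided. We show that it fails for one version of the algorithm and that its rate holds for the other.

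**Comparison with Perivier and Goyal (2022) and Lee and Oh (2025).** These works use the full Hessian or the likelihood, together with item-wise optimism. Their additive terms involve $\kappa_0$. Our upper bounds involve the smaller $\kappa$, and our lower bounds show that both of their design choices matter.

**Comparison with Faury et al. (2020) and Abeille et al. (2021).** Our upper bounds follow their use of self-concordance (Bach, 2010), applied to the full Hessian. We also use the potential argument of Abbasi-Yadkori et al. (2011), and likelihood-ratio martingales as in Lee, Yun and Jun (2024).

**Comparison with logistic lower bounds.** Dong et al. (2019), Jun et al. (2021) and Bakhtiari et al. (2025) hide many nearly orthogonal parameters in the flat tail of the sigmoid. Rajaraman et al. (2024) study the related burn-in cost of ridge bandits. Section 4.3 uses this idea. Those results concern single actions, whereas an assortment can test $K$ items at once. Our additional step forces joint search to waste $K-1$ of its slots.

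## 2. Preliminaries

### 2.1 Notations

We write $\|x\|_{\mathbf M}=\sqrt{x^\top\mathbf Mx}$ and $[n]=\{1,\dots,n\}$. Logarithms are natural. The letter $C$ denotes a sufficiently large absolute constant, and $c$ a sufficiently small positive one. The notation $\gtrsim$ hides absolute constants, and a tilde hides powers of $\log(\kappa dT)$.

### 2.2 Model setting

In round $t\in[T]$ the learner sees $N\ge K$ items with attribute vectors $x_{t,i}\in\mathbb R^d$. These contexts may depend on the past. She offers an assortment $Q_t$ of at most $K$ items.

Item $i$ has *weight* $w_{t,i}(\theta)=\exp(x_{t,i}^\top\theta)$, and an assortment has total weight $W_t(Q,\theta)=\sum_{i\in Q}w_{t,i}(\theta)$. The choice probabilities are

$$\mu_i(Q,\theta)=\frac{w_{t,i}(\theta)}{1+W_t(Q,\theta)},\qquad \mu_0(Q,\theta)=\frac1{1+W_t(Q,\theta)}.$$

The consumer chooses according to $\theta_*$, and $r_{t,i}$ indicates a purchase of item $i$. All prices equal one, so the expected revenue is $\mu=1-\mu_0$. It increases with the total weight. The regret is

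$$\mathbf R_T=\sum_{t=1}^T\Big[\max_{|Q|\le K}\mu(Q,\theta_*)-\mu(Q_t,\theta_*)\Big].$$

### 2.3 Assumptions

**Assumption 1.** The vector $\theta_*$ lies in a known compact set $\Theta$, and $\|x_{t,i}\|_2\le1$. We put $S=\max_{\theta\in\Theta}\|\theta\|_2$.

**Assumption 2.** In every round, $\mu_i(Q,\theta)(1-\mu_i(Q,\theta))\ge1/\kappa$ for all assortments $Q$, all $i\in Q$ and all $\theta\in\Theta$.

These are the assumptions of Agrawal et al. (2023). They write the second with $\theta\in\mathbb R^d$, which would force every context to be zero, so we read it over $\Theta$. Our hard instances satisfy it for all subsets $Q$ of the $N$ items.

### 2.4 Maximum likelihood estimate

Define

$$Y_t=\sum_{s<t}\sum_{i\in Q_s}r_{s,i}x_{s,i},\qquad m_t(\theta)=\sum_{s<t}\sum_{i\in Q_s}\mu_i(Q_s,\theta)x_{s,i}.$$

Then $Z_t=Y_t-m_t(\theta_*)$ is a martingale. The log-likelihood is

$$\mathcal L_t(\theta)=\theta^\top Y_t-\sum_{s<t}\log(1+W_s(Q_s,\theta)),$$

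and its gradient is $Y_t-m_t(\theta)$. The estimate $\hat\theta_t$ maximizes $\mathcal L^\lambda_t(\theta)=\mathcal L_t(\theta)-\frac\lambda2\|\theta\|_2^2$ over $\mathbb R^d$.

Let $\Sigma_s(\theta)$ be the covariance matrix of the attribute vector bought in round $s$, where no purchase counts as the zero vector. The negative Hessian of $\mathcal L_t^\lambda$ is

$$\mathbf F_t(\theta)=\lambda\mathbf I+\sum_{s<t}\Sigma_s(\theta).$$

CB-MNL uses instead

$$\mathbf H_t(\theta)=\lambda\mathbf I+\mathbf D_t(\theta),\qquad \mathbf D_t(\theta)=\sum_{s<t}\sum_{i\in Q_s}\mu_i(Q_s,\theta)(1-\mu_i(Q_s,\theta))\,x_{s,i}x_{s,i}^\top .$$

### 2.5 Confidence sets

The two sets of Agrawal et al. (2023) are

$$C_t=\{\theta\in\Theta:\ \|m_t(\theta)+\lambda\theta-Y_t\|_{\mathbf H_t^{-1}(\theta)}\le\gamma_t\},$$

$$E_t=\{\theta\in\Theta:\ \mathcal L^\lambda_t(\hat\theta_t)-\mathcal L^\lambda_t(\theta)\le\beta_t^2\}.$$

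For upper bounds we use the *standard tuning*

$$\lambda=d\log\big(1+4T(S+2T)\big)+\log(1/\delta)+1,\qquad \gamma_t=\beta_t=\bar\gamma:=(4+S)\sqrt\lambda .$$

This agrees with their tuning up to logarithms and a summand $S\sqrt\lambda$, which their coverage proof uses but their displayed radius omits. Theorem 1 covers both versions of the radius.

More generally, a *confidence rule* maps the history before round $t$ to a compact set $\Theta_t\subseteq\Theta$. It may depend on $\Theta$, $K$, $\kappa$ and $T$.

- A rule is **valid** if, on every instance, $\theta_*\in\Theta_t$ for all $t\le T$ with probability at least $3/4$.
- A rule is **$\gamma$-wide** if $\Theta_t$ contains every $\theta\in\Theta$ with $\mathbf D_t(\theta)\succeq400\,\mathbf I$ and $\|Y_t-m_t(\theta)\|_{\mathbf D_t^{-1}(\theta)}\le\gamma$.

By the triangle inequality, $C_t$ is $\gamma$-wide whenever $\gamma_t\ge\gamma+S\sqrt\lambda$.

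## 3. Algorithms

A confidence rule can be turned into an optimistic algorithm in two ways.

**Joint search.** Offer $Q_t$, where $(Q_t,\theta_t)$ maximizes $\mu(Q,\theta)$ over $|Q|\le K$ and $\theta\in\Theta_t$.

**Item-wise search.** Offer the $K$ items with the largest values of $\max_{\theta\in\Theta_t}w_{t,i}(\theta)$.

Ties are broken arbitrarily. If $\Theta_t$ is empty, any $K$ items are offered. Thus both searches always offer exactly $K$ items.

**Remark 1.** CB-MNL, which is Algorithm 1 of Agrawal et al. (2023), is joint search over $C_t$. Their convex variant is joint search over $E_t$. We assume exact maximization and study only regret.

## 4. Main results

We begin with a small counterexample.

**Theorem 1.** *Let $\kappa\ge C$ and $T\ge\kappa^2\log\kappa$. There is an instance with $d=K=2$, $N=3$, i.i.d. contexts and $\Theta$ a centered ball of radius at most $\log\kappa$, with the following property. For any radii $\gamma_t\ge1$ and any regularizers $0<\lambda_t\le\sqrt\kappa$, CB-MNL has*

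$$\mathbf R_T\ge c\sqrt{\kappa T}$$

*with probability $1-O(1/\kappa)$.*

Take $T=\lceil\kappa^2\log\kappa\rceil$. The regret is then $\tilde\Omega(T^{3/4})$, while Theorem 1 of Agrawal et al. (2023) asserts $\tilde O(\sqrt T)$. This instance has $\kappa_0=O(\kappa)$, so replacing $\kappa$ by $\kappa_0$ does not restore the claim.

The next two theorems give the general picture.

**Theorem 2.** *Let $K\ge2$, $d\ge2$, $\gamma\ge1$, $\kappa\ge CK$ and $T\ge C\gamma^2d$. Put*

$$B=\min\{\gamma^2K\kappa,\ \gamma\sqrt{T/d}\},$$

*and assume $B\ge Cd$. For each statement below there is an instance on which it holds, for every $\gamma$-wide rule, with probability at least $9/10$. The instances have convex $\Theta$, $S\le4\log\kappa$, $N=2K$ and contexts fixed in advance.*

*(a) Joint search and item-wise search each have $\mathbf R_T\ge c\sqrt{dBT}$.*

*(b) If $d\ge C\log^2\kappa$, joint search has $\mathbf R_T\ge c\min\{T,\ \kappa dB/\log^3\kappa\}$.*

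**Theorem 3.** *Use the standard tuning and put $\Lambda=\log(1+T)$. Define*

$$\rho_C=4(1+4S)^2\min\{\bar\gamma^2K\kappa,\ \bar\gamma\sqrt{T+\lambda}\},\qquad \rho_E=(3+4S)^2\bar\gamma^2.$$

*Let $\rho=\rho_C$ if the search is over $C_t$, and $\rho=\rho_E$ if it is over $E_t$. With probability at least $1-\delta$,*

$$\mathbf R_T\le\sqrt{2\rho dT\Lambda}+\begin{cases}2\kappa\rho d\Lambda&\text{for joint search,}\\ 12(\kappa/K)\rho d\Lambda&\text{for item-wise search.}\end{cases}$$

**Corollary 4.** *Run CB-MNL with the standard tuning and $\delta=1/T$. Let $2\le K\le\kappa/C$.*

*(i) Let $T$ be sufficiently large, let $\kappa\le T$, and put $B_0=\min\{K\kappa,\sqrt T\}$. Over instances with $d=\lceil C\log^2T\rceil$ and $S\le4\log T$, the worst-case expected regret is*

$$\tilde\Theta\big(\min\{T,\ \sqrt{B_0T}+\kappa B_0\}\big).$$

*For $K=2$ this is $\tilde\Theta(\min\{T,\sqrt{\kappa T}+\kappa^2\})$. For $K=\lfloor\kappa/C\rfloor$ it is $\tilde\Theta(\min\{T,\kappa\sqrt T\})$.*

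*(ii) Let $d\ge2$ and $T\ge d^2K\kappa^3$. Over instances with $S\le4\log\kappa$, the worst-case expected regret is $\tilde\Theta(d\sqrt{K\kappa T})$.*

In particular, at $\kappa=\sqrt T$ the regret is linear up to logarithms, even with two slots. Agrawal et al. (2023) single out this regime as one where their algorithm retains $\tilde O(\sqrt T)$ regret.

For joint search over $E_t$, Theorem 3 gives $\tilde O(d\sqrt T+\kappa d^2)$ up to powers of $S$. The rate they claimed therefore holds for their convex variant. Its first term is necessary already for $K=1$ (Abeille et al., 2021). For joint search, so is the second.

**Theorem 5.** *Let $K\ge1$, $\kappa\ge CK$, $d\ge C\log^3\kappa$ and $T\ge1$. For every valid rule there is an instance on which joint search has*

$$\mathbf R_T\ge c\min\{T,\ \kappa d^2/\log^4\kappa\}$$

*with probability at least $1/2$. The instance has convex $\Theta$, $S\le4\log\kappa$ and $N=2K$. Its contexts depend only on the observed history.*

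For example, take $T=\kappa$, $K=\lfloor\kappa/C\rfloor$ and $d=\lceil C\log^3\kappa\rceil$. Joint search over any valid rule has worst-case regret $\Omega(T)$. Item-wise search over $E_t$ has regret $\tilde O(\sqrt T)$ on the same instances.

The rest of this section presents the constructions and the key lemmas. All proofs are in the Appendix.

### 4.1 Correlation-blind confidence sets

Score sets and likelihood sets both have the form $\{\theta\in\Theta:Y_t\in\mathcal A_t(\theta)\}$. Here $\mathcal A_t(\theta)$ is a convex set determined by $\theta$ and by the assortments offered so far.

Call a rule of this form **correlation-blind** if it would keep its coverage were the purchase indicators independent. Precisely, fix any sequence of assortments and any $\theta\in\Theta$, and let the $r_{s,i}$ be independent Bernoulli variables with means $\mu_i(Q_s,\theta)$. We require that $Y_t\in\mathcal A_t(\theta)$ with probability at least $9/10$.

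A coverage proof that uses only the individual laws of the $r_{s,i}$ also establishes this property.

**Lemma 6.** *Every correlation-blind rule is $1$-wide.*

Theorem 2 thus applies to all such rules, whatever norm or shape they use. In the setting of Corollary 4(i) with $K\kappa\ge Cd$, none of them improves on $C_t$ under joint search by more than logarithmic factors.

### 4.2 Masking

In this subsection and the next, $h=\kappa/128\ge80K$. Parameters have the form $\theta=(2\log h,\vartheta)$ with $\vartheta\in\mathbb R^{d-1}$.

For $v\in[1/h,h]$ and $\|u\|_2\le1/2$, the *item $(v,u)$* has attribute vector $\big(\frac{\log v}{2\log h},\,u\big)$. This vector has norm at most one, and the item has weight $v\exp(u^\top\vartheta)$.

For Theorem 2 we take $\vartheta_*=0$ and suppose that $\|\vartheta\|_2\le S_1$ on $\Theta$, where $S_1\ge1$. Put

$$n_0=\Big\lfloor\frac T{4d}\Big\rfloor,\qquad b=\frac1{S_1}\min\Big\{\frac{\gamma Kh}{20},\ \frac{\sqrt{n_0}}2\Big\},\qquad \eta=\frac b{\sqrt{n_0}}.$$

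The instance begins with a *masking phase*. For each $j\in[d-1]$ and each sign, it has $n_0$ rounds in which every item is $(h,\pm\eta e_j)$. These consumers are the regulars of Section 1. The phase has length $T_0=2(d-1)n_0\in[T/8,T/2]$. Afterwards, a discrepancy of order $\gamma b$ in $Y_t$ goes undetected.

**Lemma 7.** *Assume the hypotheses of Theorem 2 and $b\ge25$. Let the masking phase be followed by $T_1\le T/10^4$ rounds with fixed contexts. For each of these rounds fix a planned assortment $P_t$ and a decoy $\theta_t'\in\Theta$. Suppose that:*

1. *the search offers $P_t$ whenever $\theta'_t\in\Theta_t$;*
2. *for each such $t$,*
$$\Big\|\sum_{T_0<s<t}\sum_{i\in P_s}\big(\mu_i(P_s,\theta_t')-\mu_i(P_s,\theta_*)\big)x_{s,i}\Big\|_2\le\frac{\gamma b}5;$$
3. *with the items written as $(v_{s,i},u_{s,i})$,*
$$\sum_{T_0<s\le T_0+T_1}\sum_{i\in P_s}\mu_i(P_s,\theta_*)\|u_{s,i}\|_2^2\le\frac{\gamma^2b^2}{100}.$$

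*Then, under any $\gamma$-wide rule, all planned assortments are offered with probability at least $9/10$.*

### 4.3 Traps for joint search

Put $\ell=\lceil\log(8h)\rceil\le\log\kappa$ and $\zeta=\ell^{-1}\log(4h/K)\in(0,1]$. Let $\|u\|_2\le1/2$, and suppose that $0\le u^\top\vartheta\le\ell$ on $\Theta$. The *trap for $u$* is the following menu of $2K$ items:

- one *probe* $(1/h,\,u)$;
- $K-1$ *fillers* $(1/h,\,0)$;
- $K$ *staples* $(2/K,\,-\zeta u)$.

The parameter that makes the probe most attractive also makes the staples worse than the fillers. Joint search uses that parameter to fill all $K$ slots.

**Lemma 8.** *A trap satisfies Assumption 2. If $\Theta_t$ contains a point with $u^\top\vartheta=\ell$, then joint search offers the probe and the fillers. If also $u^\top\vartheta_*\le2$, the regret of the round is at least $1/10$.*

We index traps by words $a\in[\ell]^n$. Let $u_a\in\mathbb R^{n\ell}$ have the entry $1/(2\sqrt n)$ at the positions $(p,a_p)$ for $p\in[n]$, and zeros elsewhere. Put $\vartheta_a=4\ell u_a$. Then $\|u_a\|_2=1/2$, $\|\vartheta_a\|_2=2\ell$, and

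$$U(a,a'):=u_a^\top\vartheta_{a'}=\frac\ell n\,\big|\{p:a_p=a_p'\}\big|\in[0,\ell].\tag{1}$$

Thus $U(a,a)=\ell$, while $U(a,a')$ has mean one for a uniformly random word $a'$.

### 4.4 Regret calculation

For the upper bounds we measure both confidence sets in the norm of the true Hessian.

**Lemma 9.** *With the standard tuning and any policy, the following holds with probability at least $1-\delta$. For all $t\le T$ we have $\theta_*\in C_t\cap E_t$. Moreover, $\|\theta-\theta_*\|^2_{\mathbf F_t(\theta_*)}$ is at most $\rho_C$ on $C_t$ and at most $\rho_E$ on $E_t$.*

**Lemma 10.** *Let $\lambda\ge1$. Suppose that for all $t\le T$ we have $\theta_*\in\Theta_t$, and $\|\theta-\theta_*\|^2_{\mathbf F_t(\theta_*)}\le\rho$ on $\Theta_t$. Then the regret bounds displayed in Theorem 3 hold.*

Theorem 3 follows at once from these two lemmas.

## 5. Conclusion and discussion

Omitting the covariances between purchases multiplies the leading regret term by $\sqrt{K\kappa}$ at long horizons. With a likelihood set, joint search attains $\tilde O(d\sqrt T+\kappa d^2)$. A smaller additive term requires a different way of choosing the assortment, since no valid confidence set provides it.

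Our lower bounds concern classes of optimistic algorithms, and they are not minimax bounds over all policies. Three questions remain open.

- Theorem 2 has $\sqrt{T/d}$ where Theorem 3 has $\sqrt T$. The dependence on $d$ at intermediate horizons is therefore not settled.
- Theorems 2 and 5 use parameter sets with one known coordinate. The exact rates for a ball may differ, although Theorem 1 shows that the claimed bound fails there too.
- Theorem 5 uses adaptive contexts. We do not know whether contexts fixed in advance force $\kappa d^2$ for every valid rule.

## Appendix A

To verify Assumption 2 we use $p(1-p)\ge\frac12\min\{p,1-p\}$. We also use Doob's inequality in the following form. For a fixed $\mathbf M\succ0$,

$$\mathbb P\Big(\max_{t\le t_1}\|Z_t\|_{\mathbf M^{-1}}>y\Big)\le y^{-2}\,\mathbb E\sum_{s<t_1}\operatorname{tr}\big(\mathbf M^{-1}\Sigma_s(\theta_*)\big).\tag{2}$$

### A.1 The two-dimensional example

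**Proof of Theorem 1.** In this proof only, put

$$h=\frac\kappa6,\qquad L=\log h,\qquad b=\frac h{100},\qquad \eta=\frac b{\sqrt T},\qquad \epsilon=\sqrt{\frac b{10T}}.$$

Let $\Theta$ be the centered ball of radius $L+1$. Let $\theta_*=(L,-1)$ and $\theta'=(L,1)$. Each consumer independently has one of three equally likely types.

- For types $+$ and $-$, all three items have the vector $x_\pm=(\sqrt{1-\eta^2},\pm\eta)$.
- For type $0$, the items have the vectors $0$, $0$ and $(0,\epsilon)$.

For types $\pm$, all weights lie in $[1/(eh),eh]$ on $\Theta$. Hence $\min\{\mu_i,1-\mu_i\}\ge1/(3+eh)$ and $\mu_i\mu_0\ge1/(16eh)$. For type $0$, all weights lie in $[1/e,e]$. So Assumption 2 holds, and $\kappa_0=O(\kappa)$.

We show that $\theta'\in C_t$ throughout the second half of the horizon, whichever pairs of items were offered earlier.

*The norm.* With probability $1-e^{-\Omega(T)}$, each of the types $\pm$ occurs at least $T/8$ times in the first half, and type $0$ occurs at least $T/8$ times in the second half.

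Since $\eta^2L\le10^{-4}$, we have $x_\pm^\top\theta\ge L-1$ on the segment from $\theta_*$ to $\theta'$. On this segment, a round of type $\pm$ therefore has $\mu_0\le e/(2h)$ and $\sum_i\mu_i(1-\mu_i)\ge1/3$. So in the second half,

$$\mathbf H_t(\theta')\succeq\frac T{24}\big(x_+x_+^\top+x_-x_-^\top\big)\succeq\mathbf M:=\frac1{16}\operatorname{diag}(T,b^2).$$

Note that $\|x_\pm\|^2_{\mathbf M^{-1}}\le32/T$ and $\|(0,\epsilon)\|_{\mathbf M^{-1}}=4\epsilon/b$.

*The mean.* Move the parameter from $\theta_*$ to $\theta'$. For types $\pm$, the purchase probability changes by at most $2\eta\cdot e/(2h)$. For type $0$, the probability of buying $(0,\epsilon)$ changes by at most $\epsilon/2$. Thus

$$\|m_t(\theta')-m_t(\theta_*)\|_{\mathbf M^{-1}}\le T\cdot\frac{e\eta}h\sqrt{\frac{32}T}+T\cdot\frac\epsilon2\cdot\frac{4\epsilon}b\le0.16+0.2 .$$

*The noise and the regularizer.* The sum in (2) is at most $16e/h+16T\epsilon^2/b^2=O(1/\kappa)$. So $\|Z_t\|_{\mathbf M^{-1}}\le1/4$ for all $t$, with probability $1-O(1/\kappa)$. Also,

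$$\|\lambda_t\theta'\|_{\mathbf M^{-1}}\le4\sqrt\kappa\,\big(L/\sqrt T+1/b\big)\le1/4 .$$

These bounds sum to less than one, so $\theta'\in C_t$.

*The regret.* Consider a round of type $0$ in the second half. The two zero items earn $2/3$ under every parameter. A pair containing $(0,\epsilon)$ earns more under $\theta'$, so CB-MNL offers such a pair. Its regret is

$$\frac1{2+e^{-\epsilon}}-\frac13\ge\frac\epsilon{18}.$$

Hence $\mathbf R_T\ge T\epsilon/144\ge c\sqrt{\kappa T}$. ∎

### A.2 Correlation-blind confidence sets

**Proof of Lemma 6.** Fix the assortments and $\theta$. Write $m=m_t(\theta)$ and $\mathbf D=\mathbf D_t(\theta)$, and assume $\mathbf D\succeq400\,\mathbf I$. Suppose that some $y\notin\mathcal A_t(\theta)$ has $\|y-m\|_{\mathbf D^{-1}}\le1$.

By convexity there is a vector $v$ with $\|v\|_{\mathbf D}=1$ such that

$$v^\top(y'-m)\le v^\top(y-m)\le1\qquad\text{for all }y'\in\mathcal A_t(\theta).$$

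With independent indicators, $v^\top(Y_t-m)$ is a sum of independent centered terms of total variance one. Each term is bounded by $\|v\|_2\le1/20$, so the third absolute moments sum to at most $1/20$.

The Berry–Esseen theorem bounds the Kolmogorov distance to the standard normal law by this sum of third moments (its constant is below one; Shevtsova, 2010). With $\Phi$ the standard normal distribution function, we get

$$\mathbb P\big(Y_t\in\mathcal A_t(\theta)\big)\le\Phi(1)+\tfrac1{20}<\tfrac9{10},$$

a contradiction. ∎

### A.3 Masking

The hypotheses of Theorem 2 give $T/d\ge\gamma\sqrt{T/d}\ge B\ge Cd$ and $n_0\ge T/(8d)$. It follows that

$$\frac B{2560\,S_1}\le\gamma b\le B,\qquad b\ge\frac{\min\{\kappa,\sqrt{Cd}\}}{2560\,S_1}.\tag{3}$$

In both instances for Theorem 2, every item after round $T_0+T_1$ is $(1,0)$. Assumption 2 is verified by the following two observations.

**(V1)** Suppose that all $2K$ items have a common weight in $[1,2h]$. Then $\min\{\mu_i,1-\mu_i\}\ge1/(1+2h)$, so Assumption 2 holds. This covers the final rounds. It also covers the masking phase, because $\eta S_1\le1/2$.

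**(V2)** Suppose that all weights are at least $1/(2h)$ and sum to at most $25$. Then $\min\{\mu_i,1-\mu_i\}\ge1/(52h)$, so Assumption 2 holds.

**Proof of Lemma 7.** Draw in advance, independently, the attribute vectors bought in the masking rounds and from the planned assortments. Use these draws for as long as the algorithm follows the plan. Below, $Y_t$, $m_t$ and $\mathbf D_t$ are computed along the plan. They do not depend on which $K$ copies are offered in a masking round.

*The norm.* Let $x_s=(1/2,\pm\eta e_j)$ be the common vector of masking round $s$. For every $\vartheta$ of norm at most $S_1$, this round has $\mu_0\le2/(Kh)$ and

$$\sum_i\mu_i(1-\mu_i)\ge(1-\mu_0)(1-1/K)\ge1/3 .$$

Hence, for $t>T_0$ and $\theta\in\Theta$,

$$\mathbf D_t(\theta)\succeq\mathbf M:=\frac13\sum_{s\le T_0}x_sx_s^\top=\operatorname{diag}\Big(\frac{T_0}{12},\ \frac23b^2\,\mathbf I_{d-1}\Big)\succeq\frac23b^2\,\mathbf I\succeq400\,\mathbf I .$$

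Here we used $T_0\ge2n_0\ge8b^2$ and $b\ge25$.

*The mean.* Let $f_s$ be the change in the purchase probability of masking round $s$ when $\theta_*$ is replaced by $\theta'_t=(2\log h,\vartheta')$. For a round with index $j$, we have $|f_s|\le2\eta|\vartheta'_j|/(Kh)$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{s\le T_0}f_sx_s\Big\|^2_{\mathbf M^{-1}}\le3\sum_{s\le T_0}f_s^2\le\frac{24\,b^2S_1^2}{(Kh)^2}\le\frac{\gamma^2}{16}.$$

By condition 2, the later rounds contribute a vector of $\mathbf M^{-1}$-norm at most $\sqrt{3/2}\,\gamma/5\le\gamma/4$. Therefore $\|m_t(\theta'_t)-m_t(\theta_*)\|_{\mathbf M^{-1}}\le\gamma/2$.

*The noise.* A masking round has $\Sigma_s(\theta_*)\preceq x_sx_s^\top/(Kh)$. Every round has $\Sigma_s\preceq\sum_i\mu_ix_{s,i}x_{s,i}^\top$. By condition 3, the sum in (2) over the first $T_0+T_1$ rounds is at most

$$\frac{3d}{Kh}+\frac{3T_1}{T_0}+\frac{3\gamma^2}{200}\le\frac{\gamma^2}{40}.$$

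The last step uses $d\le\gamma^2K\kappa/C$ and $T_1/T_0\le8\cdot10^{-4}$. So with probability at least $9/10$, we have $\|Z_t\|_{\mathbf M^{-1}}\le\gamma/2$ throughout.

On this event, suppose that the algorithm has followed the plan before round $t$. Since the rule is $\gamma$-wide, $\theta'_t\in\Theta_t$. By condition 1, the algorithm offers $P_t$. Induction completes the proof. ∎

**Proof of Theorem 2(a).** Let $\Theta$ consist of all parameters with $\|\vartheta\|_2\le S_1=1$. Then $b\ge25$ by (3). Put

$$q=\Big\lfloor\frac T{2\cdot10^4\,d}\Big\rfloor,\qquad \epsilon=\sqrt{\frac{\gamma b}{10q}}.$$

By (3), $\epsilon^2\le4000\,\gamma\sqrt{d/T}\le1/4$.

The masking phase is followed by one block for each $j\in[d-1]$. A block has $2q$ rounds with alternating signs $\sigma=\pm1$, so $T_1=2(d-1)q$. In a round of block $j$ with sign $\sigma$, the menu has

- $K$ *safe* items $(1/K,\,0)$, and
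- $K$ *risky* items $(e^{-\epsilon/2}/K,\,\sigma\epsilon e_j)$.

Observation (V2) applies. The plan is to offer the risky items, and the decoy is $\vartheta'_t=\sigma e_j$.

*Condition 1.* A safe item has weight $1/K$ on all of $\Theta$. A risky item has weight $e^{\epsilon/2}/K$ under the decoy. So both searches offer the $K$ risky items when the decoy lies in $\Theta_t$.

*Condition 2.* Earlier blocks contribute zero. Let $f(z)=1/(1+e^{\epsilon/2-z})$, so that $|f'|,|f''|\le1/4$. A completed pair of rounds in block $j$ contributes to only two coordinates. In absolute value, these contributions are at most

$$\tfrac12|f(\epsilon)+f(-\epsilon)-2f(0)|\le\epsilon^2/8\qquad\text{and}\qquad \epsilon|f(\epsilon)-f(-\epsilon)|\le\epsilon^2/2 .$$

An unpaired round contributes a vector of norm at most one. The total norm is at most $q\epsilon^2+1\le\gamma b/5$.

*Condition 3.* The sum is at most $T_1\epsilon^2\le d\gamma b/5$. This is at most $\gamma^2b^2/100$, because (3) gives $\gamma b\ge20d$.

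By Lemma 7, the plan is followed with probability at least $9/10$. Each planned round has regret $\frac12\tanh(\epsilon/4)\ge\epsilon/10$. Hence

$$\mathbf R_T\gtrsim d\sqrt{q\gamma b}\gtrsim\sqrt{dBT}.\qquad∎$$

### A.4 Traps for joint search

**Proof of Lemma 8.** The weights depend on $\theta$ only through $U=u^\top\vartheta\in[0,\ell]$. The probe has weight $e^U/h\in[1/h,8e]$. A staple has weight $(2/K)e^{-\zeta U}\in[1/(2h),2/K]$. The weights sum to at most $8e+3<25$, so (V2) applies.

Let $P$ consist of the probe and the fillers. At $U=\ell$ its total weight is $W^+=(e^\ell+K-1)/h\ge8$.

Consider any other assortment. Its total weight is a convex function of $U$. At $U=0$ it is at most $2$. At $U=\ell$ it is less than $W^+$, because there the staples are lighter than the fillers. So it is less than $W^+$ on all of $\Theta$, and joint search offers $P$.

If $u^\top\vartheta_*\le2$, the staples have true total weight at least $2e^{-2}>1/4$, so they earn more than $1/5$. The assortment $P$ has true total weight at most $8K/h\le1/10$, so it earns at most $1/10$. ∎

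**Proof of Theorem 2(b).** Use words of length $n=\ell$. Select $k=\lfloor(d-1)/\ell^2\rfloor$ disjoint groups of $\ell^2$ coordinates. Let $u_{j,a}$ and $\vartheta_{j,a}$ be the copies of $u_a$ and $\vartheta_a$ in group $j$. Let $\vartheta$ range over the convex hull of $0$ and all the $\vartheta_{j,a}$. Then $S_1=2\ell$, and $b\ge25$ by (3) and $d\ge C\log^2\kappa$.

For a fixed word $a$ and a uniform word $a'$, equation (1) gives

$$\mathbb E\big[e^{U(a,a')}-1\big]=\Big(1+\frac{e-1}\ell\Big)^\ell-1<5 .$$

Put $q=\lfloor\gamma bh/50\rfloor$. By averaging, we can choose words $a^1,\dots,a^q$ one after another so that

$$\sum_{i'<i}\big(e^{U(a^{i'},a^i)}-1\big)\le5q\qquad\text{for all }i\le q.\tag{4}$$

The masking phase is followed by $k$ blocks of $q$ rounds, truncated to $T_1=\min\{kq,\lfloor T/10^4\rfloor\}$ rounds in total. Round $i$ of block $j$ presents the trap for $u_{j,a^i}$. The plan is to offer the probe and the fillers, and the decoy is $\vartheta_{j,a^i}$.

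*Condition 1.* This follows from Lemma 8.

*Condition 2.* Earlier blocks contribute zero. In an earlier round $i'$ of the same block, the decoy leaves the fillers unchanged and raises the probe's weight by $\omega=(e^{U(a^{i'},a^i)}-1)/h$. The new choice law is a mixture of the old law and a point mass at the probe, with mixing weight at most $\omega$. The mean attribute vector thus moves by at most $2\omega$. By (4), the total is at most $10q/h\le\gamma b/5$.

*Condition 3.* The sum is at most $kq/(4h)\le k\gamma b/200$. By (3), $\gamma b\ge Cd/(5120\,\ell)\ge k$, which gives the condition.

By Lemmas 7 and 8, $\mathbf R_T\ge T_1/10$ with probability at least $9/10$. Finally, $kq\gtrsim(d/\ell^2)(B/\ell)\kappa$ by (3). ∎

**Proof of Theorem 5.** Use words of length $n=\lfloor(d-1)/\ell\rfloor$, and let $\vartheta$ range over the convex hull of the $\vartheta_a$. Write $\theta_a=(2\log h,\vartheta_a)$. Draw a word $a^*$ uniformly and set $\theta_*=\theta_{a^*}$.

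In round $t$, let $a^t$ be the lexicographically first word with $\theta_{a^t}\in\Theta_t$, or a fixed word if there is none. Present the trap for $u_{a^t}$. This depends only on the observed history. Put

$$q=\min\Big\{T,\ \Big\lfloor\frac{hn^2}{600\,\ell^2}\Big\rfloor\Big\}\gtrsim\min\Big\{T,\ \frac{\kappa d^2}{\log^4\kappa}\Big\}.$$

*A clipped process.* Consider an auxiliary process of $q$ rounds that selects $a^t$ from its history in the same way. In this process, the probe and the fillers are always offered. The consumer chooses as if the probe had weight $\exp(\min\{U(a^t,a^*),2\})/h$.

Let $\mathcal H$ be its history, and let $\mathbb P_a$ be the law of $\mathcal H$ given $a^*=a$. Let $G$ be the event that $U(a^t,a^*)>2$ for some $t\le q$. We show that $\mathbb P(G)\le1/4$.

*Information.* Define $\mathbb P_a^{(p)}$ like $\mathbb P_a$, but leave position $p$ out of the count in (1). This law does not depend on $a_p$. The letters of $a^*$ are independent, so the mutual information satisfies

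$$I(a^*;\mathcal H)\le\sum_{p=1}^nI\big(a_p^*;\mathcal H\mid a^*_{-p}\big)\le\mathbb E\sum_{p=1}^n\mathrm{KL}\big(\mathbb P_{a^*}\,\big\|\,\mathbb P^{(p)}_{a^*}\big).$$

Expand each divergence over the rounds, and fix a history before round $t$. The two choice laws differ only if $a^t_p=a^*_p$ and $U(a^t,a^*)<2+\ell/n$. At most $2n/\ell+1\le3n/\ell$ positions $p$ qualify.

For such a position, the two utilities of the probe differ by at most $\ell/n$. Between these utilities, the probe's purchase probability is at most $e^2/h$, and hence so is the Fisher information. The divergence in this round is therefore at most $\frac12(\ell/n)^2e^2/h$. Summing over positions and rounds gives

$$I(a^*;\mathcal H)\le\frac{12\,q\ell}{nh}.$$

*Fano's inequality.* Suppose that $a^*$ were independent of $\mathcal H$. The number of agreements between $a^t$ and $a^*$ would be binomial with mean $n/\ell$. By the Chernoff bound, $G$ would have probability at most

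$$qe^{-n/(3\ell)}\le e^{-n/(6\ell)}.$$

This step uses $q\le\kappa d^2$ and $d\ge C\log^3\kappa$. The data-processing inequality, applied to the indicator of $G$, now gives

$$\mathbb P(G)\le\frac{I(a^*;\mathcal H)+\log2}{n/(6\ell)}\le\frac{72\,q\ell^2}{hn^2}+\frac{6\ell}n\le\frac14 .$$

*The actual process.* By Lemma 8, we can couple the actual and clipped processes until the first round in which $\theta_*\notin\Theta_t$ or $U(a^t,a^*)>2$. By validity and the bound on $\mathbb P(G)$, no such round occurs by time $q$ with probability at least $1/2$. On that event, Lemma 8 gives $\mathbf R_T\ge q/10$.

This probability is an average over $a^*$, so some fixed word attains it. ∎

### A.5 Size of the confidence sets

We record two facts. First, in every round,

$$\sum_i\mu_0\mu_i\,x_ix_i^\top\ \preceq\ \Sigma\ \preceq\ 2\sum_i\mu_i(1-\mu_i)\,x_ix_i^\top.\tag{5}$$

To see this, let $z_i=v^\top x_i$ and $z_0=0$. Then $v^\top\Sigma v=\sum_{i<j}\mu_i\mu_j(z_i-z_j)^2$, where the indices include $0$. Keeping only the pairs that contain $0$ gives the lower bound. The inequality $(z_i-z_j)^2\le2z_i^2+2z_j^2$ gives the upper bound.

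Second, for any $\theta$ and $\Delta$, the function $\phi(\nu)=\|\Delta\|^2_{\mathbf F_t(\theta+\nu\Delta)}$ satisfies

$$|\phi'(\nu)|\le2\|\Delta\|_2\,\phi(\nu).\tag{6}$$

Indeed, the derivative of each variance in $\phi$ is the third central moment of a variable with values in $[-\|\Delta\|_2,\|\Delta\|_2]$.

**Proof of Lemma 9.** Write $\mathbf F=\mathbf F_t(\theta_*)$.

*Concentration.* For fixed $\theta$, the process $\exp(\mathcal L_t(\theta)-\mathcal L_t(\theta_*))$ is a nonnegative martingale with mean one. The function $\mathcal L_t$ is $2T$-Lipschitz. The ball of radius $S+2T$ has a $1/(2T)$-net with at most $(1+4T(S+2T))^d$ points. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\mathcal L_t(\theta)-\mathcal L_t(\theta_*)\le\lambda\qquad\text{for all }t\le T\text{ and }\|\theta\|_2\le S+2T.\tag{7}$$

We work on this event.

*Coverage.* Since $\|\hat\theta_t\|_2\le2T/\lambda$, inequality (7) gives

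$$\mathcal L^\lambda_t(\hat\theta_t)-\mathcal L^\lambda_t(\theta_*)\le\lambda+\lambda S^2/2\le\bar\gamma^2 .$$

Hence $\theta_*\in E_t$.

If $Z_t\ne0$, put $\xi=\frac{\sqrt\lambda}2\mathbf F^{-1}Z_t/\|Z_t\|_{\mathbf F^{-1}}$. Then $\|\xi\|^2_{\mathbf F}=\lambda/4$ and $\|\xi\|_2\le1/2$. Taylor's formula, (6) and $\int_0^1(1-\nu)e^\nu\,d\nu\le1$ give

$$\lambda\ge\mathcal L_t(\theta_*+\xi)-\mathcal L_t(\theta_*)\ge\frac{\sqrt\lambda}2\|Z_t\|_{\mathbf F^{-1}}-\frac\lambda4 .$$

Thus $\|Z_t\|_{\mathbf F^{-1}}\le\frac52\sqrt\lambda$. By (5), $\mathbf F\preceq2\mathbf H_t(\theta_*)$. So $Z_t-\lambda\theta_*$ has norm at most $\bar\gamma$ with respect to both $\mathbf F^{-1}$ and $\mathbf H_t^{-1}(\theta_*)$. In particular, $\theta_*\in C_t$.

*Size of $E_t$.* Let $\theta\in E_t$, $\Delta=\theta-\theta_*$ and $y=\|\Delta\|_{\mathbf F}$. We have $\|\Delta\|_2\le2S$ and $\int_0^1(1-\nu)e^{-4S\nu}d\nu\ge1/(2+4S)$. So Taylor's formula and (6) give

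$$-\bar\gamma^2\le\mathcal L_t^\lambda(\theta)-\mathcal L_t^\lambda(\theta_*)\le\bar\gamma y-\frac{y^2}{2+4S}.$$

Hence $y\le(3+4S)\bar\gamma$.

*Size of $C_t$.* Let $\theta\in C_t$ and $\Delta=\theta-\theta_*$. Put

$$J=\Delta^\top\big(m_t(\theta)-m_t(\theta_*)+\lambda\Delta\big)=\int_0^1\|\Delta\|^2_{\mathbf F_t(\theta_*+\nu\Delta)}\,d\nu .$$

By (6) and $\int_0^1e^{-4S\nu}d\nu\ge1/(1+4S)$, both $\|\Delta\|^2_{\mathbf F_t(\theta_*)}$ and $\|\Delta\|^2_{\mathbf F_t(\theta)}$ are at most $(1+4S)J$. Since $\theta$ and $\theta_*$ both lie in $C_t$,

$$J\le\bar\gamma\big(\|\Delta\|_{\mathbf H_t(\theta)}+\|\Delta\|_{\mathbf H_t(\theta_*)}\big).\tag{8}$$

Assumption 2 for singletons gives $1+w_{s,i}\le\kappa$ on $\Theta$, so $\mu_0\ge1/(K\kappa)$. By (5), $\mathbf H_t\preceq K\kappa\,\mathbf F_t$ on $\Theta$. Then (8) yields $J\le4(1+4S)\bar\gamma^2K\kappa$.

We also have $\mathbf H_t\preceq(T+\lambda)\mathbf I$, so (8) yields $J\le4S\bar\gamma\sqrt{T+\lambda}$. Multiplying the smaller of the two bounds by $1+4S$ gives $\|\Delta\|^2_{\mathbf F}\le\rho_C$. ∎

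### A.6 Regret calculation

**Proof of Lemma 10.** Fix a round $t$. Let $w_i$, $W$, $\mu_i$ and $\mu_0$ be the true values for $Q_t$, and let $W^*$ be the optimal total weight. The regret of the round is

$$\mathrm{reg}_t=\frac{W^*-W}{(1+W)(1+W^*)}\le\min\{\mu_0,\ \mu_0^2(W^*-W)\}.$$

Write the optimistic weight of item $i\in Q_t$ as $w_ie^{z_i}$. For joint search this is $w_{t,i}(\theta_t)$, and for item-wise search it is the maximum over $\Theta_t$. Put

$$I_t=\sum_{i\in Q_t}\mu_0\mu_iz_i^2,\qquad \mathcal B=\{i\in Q_t:z_i>1\}.$$

Since $\mu_i\ge1/\kappa$, we have $\mu_0|\mathcal B|\le\kappa I_t$. Since $e^z-1\le2|z|$ for $z\le1$, we also have

$$\mu_0^2\sum_{i\in Q_t\setminus\mathcal B}w_i(e^{z_i}-1)\le2\sum_{i\in Q_t}\mu_0\mu_i|z_i|\le2\sqrt{\mu_0(1-\mu_0)I_t}\le\sqrt{I_t}.\tag{9}$$

*Joint search.* If $\mathcal B$ is nonempty, then $\mathrm{reg}_t\le\mu_0\le\kappa I_t$. Otherwise we use optimism, which gives $W^*\le\sum_iw_ie^{z_i}$, together with (9). In both cases,

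$$\mathrm{reg}_t\le\sqrt{I_t}+\kappa I_t .$$

*Item-wise search.* If $|\mathcal B|\ge K/2$, then $\mathrm{reg}_t\le\mu_0\le2\kappa I_t/K$.

Otherwise let $\tau=\min_{i\in Q_t}w_ie^{z_i}$. Every item outside $Q_t$ has true weight at most $\tau$, so $W^*\le\sum_{i\in Q_t}\max\{w_i,\tau\}$. At least $K/2$ offered items have true weight at least $\tau/e$, so $\mu_0\tau\le2e/K$. By (9),

$$\mathrm{reg}_t\le\sqrt{I_t}+\mu_0^2\tau|\mathcal B|\le\sqrt{I_t}+6\kappa I_t/K .$$

*Summation.* For both searches, $z_i^2\le\rho\|x_{t,i}\|^2_{\mathbf F_t^{-1}(\theta_*)}$. By (5), $I_t\le\rho\,\omega_t$, where

$$\omega_t=\operatorname{tr}\big(\mathbf F_t^{-1}(\theta_*)\Sigma_t(\theta_*)\big)\le1 .$$

Since $\det\mathbf F_{t+1}(\theta_*)\ge(1+\omega_t)\det\mathbf F_t(\theta_*)$, we have

$$\sum_{t\le T}\omega_t\le2\sum_{t\le T}\log(1+\omega_t)\le2d\Lambda .$$

Thus $\sum_tI_t\le2\rho d\Lambda$ and $\sum_t\sqrt{I_t}\le\sqrt{2\rho dT\Lambda}$. Both regret bounds follow. ∎

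**Proof of Corollary 4.** The upper bounds follow from Theorem 3 and $\mathbf R_T\le T$. In (i), $\rho_C=\tilde O(B_0)$. In (ii), $\rho_C=\tilde O(dK\kappa)$, and the condition on $T$ gives $d^2K\kappa^2\le d\sqrt{K\kappa T}$.

With the standard tuning, $C_t$ is $\sqrt d$-wide. We apply Theorem 2 with $\gamma=\sqrt d$, so that $B=\min\{dK\kappa,\sqrt T\}$. Its hypotheses hold in both cases. In (i) we have $B\ge B_0$, and we take the larger of the bounds from parts (a) and (b). In (ii) we have $B=dK\kappa$, and part (a) suffices. ∎
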